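# Batched Self-Play without Shared Randomness: Optimal Learning Takes $\sqrt{HS}$ Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the role of shared randomness when a two-player zero-sum Markov game is learned by self-play in few batches. The learner has $M$ batches. In each episode the players see a common seed with $R$ possible values and otherwise randomize independently. For $M\ge 3H$ and small $\epsilon$, we design an algorithm that finds an $\epsilon$-approximate Nash policy in
$$\widetilde O\left(\frac{H^3SAB}{\epsilon^2}\Big(1+\frac{HSAB}{RM^2}\Big)\right)$$
episodes. Here $H$ is the horizon, $S$ is the number of states, and $A,B$ are the numbers of actions. For $A=B=2$ and $H\ge(\log S)^{\omega(1)}$, we prove a lower bound that matches up to $(HS)^{o(1)}$ and logarithmic factors. Independent players therefore need about $\sqrt{HS}$ batches to reach the optimal sample complexity, whereas $O(H)$ batches suffice with $\log_2 S$ shared bits per episode. The same techniques show that few-batch regret scales as $S\sqrt K$ over $K$ episodes without shared randomness, and as $\sqrt{SK}$ with it.

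## 1 Introduction

When deploying a policy is expensive, self-play has to collect data in a few large batches. Qiao and Wang (2024) showed that $O(H+\log\log K)$ batches suffice for regret $\widetilde O(\sqrt{H^3S^2ABK})$ and sample complexity $\widetilde O(H^3S^2AB/\epsilon^2)$.

Their Markov game algorithm also uses a second resource. Its exploration policies are mixtures over *pairs* of policies, so both players must learn which pair was drawn in every episode. Two separately deployed agents with private coins cannot run such a mixture directly. This issue does not arise for a single agent. Nor does it arise in their bandit game algorithm, where the min-player always plays uniformly. With unlimited policy updates, independent players already achieve sample complexity linear in $S$ (Jin et al., 2021). This leads to the following question.

> **Question 1.1.** Does batched self-play need shared randomness? If so, how many additional batches replace it?

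| Result | Shared seed | Batches | Episodes $\times\,\epsilon^2$ |
|---|---|---|---|
| Nash-VI (Liu et al., 2021) | unrestricted | $K$ | $H^3SAB$ |
| V-learning (Jin et al., 2021) | none | $K$ | $H^5S(A+B)$ |
| Qiao and Wang (2024) | unrestricted | $O(H+\log\log K)$ | $H^3S^2AB$ |
| **Theorem 4.1** | $R$ values | $M\ge3H$ | $H^3SAB\big(1+\frac{HSAB}{RM^2}\big)$ |
| **Lower bound, Corollary 4.3** | $R$ values | $M\ge 3H$ | $H^3S\big(1+\frac{HS}{RM^2}\big)(HS)^{-o(1)}$ |

*Table 1: Leading terms, without logarithmic factors. The lower bound has $A=B=2$.*

**Our contributions.**

- We give an algorithm for every $R$ and every $M\ge3H$ (Theorem 4.1). With no shared randomness, it matches the sample complexity of Nash-VI in $O(H+\sqrt{HSAB})$ batches.
- We prove that its dependence on $H,S,M,R$ and $\epsilon$ is optimal up to subpolynomial factors (Theorem 4.2 and Corollary 4.3). The lower bound allows history-dependent policies, so the players may try to coordinate through their observed actions.
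- We determine the exponent of $S$ in the regret of few-batch self-play, for every seed size (Theorem 5.1). Qiao and Wang asked whether the extra $\sqrt S$ in their regret can be removed. It can with shared randomness, and it cannot without.

**Related work.** The optimal dependence on $H$ and $S$ in zero-sum Markov games is attained by Liu et al. (2021) and Feng et al. (2023). Both deploy correlated policies and update them frequently. Jin et al. (2021, 2022) use independent policies with updates after every episode. Xiong et al. (2023) give switching cost bounds for games that grow with the dimension of the problem. For one agent, Zhang et al. (2022) obtain optimal regret in $O(H+\log\log K)$ batches. We know of no earlier tradeoff between batches and shared randomness in this setting.

Several of our tools are borrowed.

- Crude exploration and policy elimination follow Qiao et al. (2022) and Qiao and Wang (2024).
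- Logarithmic design potentials appear in Zhang et al. (2022), and the variance analysis follows Azar et al. (2017).
- Pessimism under unilateral coverage is due to Cui and Du (2022).
- Our count of adaptive rounds is a quantitative relative of the certificate argument of Blum and Impagliazzo (1987) and of the coverability argument of Xie et al. (2023).
- The hard instance combines refereed games and debate (Feige and Kilian, 1997; Irving et al., 2018) with pointer chasing (Nisan and Wigderson, 1993).

## 2 Problem Setup

**Markov games.** An episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$ the max-player and the min-player choose $a$ and $b$ simultaneously, and each then sees the other's action. We call $x=(h,s,a,b)$ a *cell*. The reward $r(x)\in[0,1]$ is known and the transition kernel $P(\cdot|x)$ is unknown.

**Notations.** Let $D=HSAB$ and $\iota=\log(16DSK/\delta)$, where $K$ is the number of episodes and $\delta$ is the failure probability. The letter $C$ denotes universal constants that may change between lines. The constants $c_0,C_1,C_2$ are fixed and sufficiently large. We write $\mathrm{poly}$ for any quantity bounded by $(D\iota)^C$, and $Pf(x)=\sum_{s'}P(s'|x)f_{h+1}(s')$.

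**Policies and values.** A general policy may use the history of the current episode and private randomness. The sets of Markov policies of the two players are $\Pi_A$ and $\Pi_B$. We write $V_h^{\mu,\nu}$ for the value function, $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$, and $V_h^\star=\sup_\mu V_h^{\mu,\dagger}$. A value without arguments is evaluated at $(1,s_1)$. Backward induction gives $\mu^\star\in\Pi_A$ with $V_h^{\mu^\star,\dagger}=V_h^\star$ at every state. The probability of visiting $x$ is $\rho^{\mu,\nu}(x)$.

**Learning objective.** Let $\mathrm{Gap}(\mu)=V^\star-V^{\mu,\dagger}$. A policy is $\epsilon$-approximate Nash if its gap is at most $\epsilon$. The regret is $\sum_{k\le K}\mathrm{Gap}(\mu^k)$, where $\mu^k$ is the max-player's policy in episode $k$. The gap of a mixture is at most the average gap of its components.

**Definition 2.1.** An *$R$-deployment* is a list of $R$ pairs of general policies. In each episode a uniformly random index is shown to both players, who run the corresponding pair with independent private coins. An *$(M,R)$-algorithm* uses at most $M$ batches of predetermined lengths. Before each batch it chooses an $R$-deployment using all earlier data.

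The case $R=1$ means no shared randomness. Planning between batches is still centralized.

## 3 Main algorithms

Suppose the players want to run each of $g$ policy pairs and must guess the index independently. Each pair is then run with probability $1/g^2$ rather than $1/g$. There is no such loss when all the pairs use the same max-player policy, because the min-player can randomize alone. Our algorithm first covers the cells that such one-sided families reach in large numbers. It then handles the remaining cells adaptively.

**Empirical model.** Let $N(x)$ and $N(x,s')$ count all visits so far, and let $\bar P(s'|x)=N(x,s')/N(x)$. We maintain a set $\mathcal K$ of *known* transitions $(x,s')$ and put $\widehat P=\mathbf 1_{\mathcal K}\bar P$. Missing probability mass ends the episode with no further reward. For planning we use a frozen copy $\widetilde P$ of $\widehat P$. Hats and tildes on $V$ and $\rho$ refer to these two models.

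> **Algorithm 1: Main algorithm**
>
> Set $L=\min\{\lfloor M/3\rfloor,D\}$ and $\tau=\lfloor K/(3L)\rfloor$. Let $\Gamma$ be given by (1) with $w=L$, and let $\lambda=C_1H\sqrt{\iota/\Gamma}$.
>
> 1. Run Crude Exploration$(\Pi_A,K/3)$.
> 2. Let $n_1$ be the output of Independent Design$(\Pi_A,L,\tau,L)$.
> 3. For $m=1,\dots,L$:
>    - Solve the game with reward $r-\lambda/n_m$ and kernel $\widehat P$ by backward induction. Call its equilibrium $(\mu_m,\nu_m)$ and its value $v_m$.
>    - Choose $\mu'_m\in\Pi_A$ to maximize $\sum_x\log\big(n_m(x)+\tau\widetilde\rho^{\mu'_m,\nu_m}(x)\big)$.
>    - Run $(\mu'_m,\nu_m)$ for $\tau$ episodes, and set $n_{m+1}=n_m+\tau\widetilde\rho^{\mu'_m,\nu_m}$.
> 4. Return the $\mu_m$ with the largest $v_m$.

> **Algorithm 2: Crude Exploration$(\Pi,T)$**
>
> Set $n_0=C_2H^4S^2\iota$. For $h=1,\dots,H$:
>
> 1. For each cell $x$ of layer $h$, choose $(\mu_x,\nu_x)\in\Pi\times\Pi_B$ attaining at least half the supremum of $\widehat\rho^{\mu,\nu}(x)$. This depends only on earlier layers.
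> 2. Run $\lfloor T/H\rfloor$ episodes in which each player privately picks a uniform cell $x$ of layer $h$ and plays its own policy for $x$.
> 3. Define layer $h$ of $\mathcal K$ as the transitions with $N(x,s')\ge n_0$.
>
> Finally, set $\widetilde P=\widehat P$.

**Exploration with private coins.** Given $L$ batches of length $\tau$ and a *width* $w$, define
$$\Gamma=16\iota^3\,\frac{D}{L\tau}\Big(1+\frac{D}{LRw}\Big).\tag{1}$$
Algorithm 3 builds a vector $n$ of planned visit counts such that
$$\sum_x\frac{\max_{i\le w}\widetilde\rho^{\mu,\nu_i}(x)}{n(x)}\le w\Gamma\qquad\text{for all }\mu\in\Pi,\ \nu_1,\dots,\nu_w\in\Pi_B.\tag{2}$$

> **Algorithm 3: Independent Design$(\Pi,L,\tau,w)$**
>
> Set $n\equiv1$ and $G=\tau w\Gamma/(R\iota)$. While some $(\mu,\nu_1,\dots,\nu_w)$ violates (2):
>
> 1. Partition the cells into sets $X_1,\dots,X_w$ according to an index attaining the maximum in (2). Put $u_i=\sum_{x\in X_i}\widetilde\rho^{\mu,\nu_i}(x)/n(x)$, and reorder so that $u_1\ge\dots\ge u_w$.
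> 2. Choose $\kappa$ with $u_\kappa\ge w\Gamma/(\kappa\iota)$. Let $\bar\nu$ be the uniform mixture of $\nu_1,\dots,\nu_\kappa$.
> 3. Record the *item* $(\mu,\bar\nu)$ with *size* $p=\min\{1,\kappa/\sqrt G\}$. Add $(\tau/R)p^2\widetilde\rho^{\mu,\bar\nu}$ to $n$.
>
> Pack the items into $LR$ bins of capacity one, one bin for each batch and seed value. Within a bin, each player privately picks an item with probability equal to its size. With the leftover probability, the players use arbitrary policies in $\Pi$ and $\Pi_B$. Run the $L$ batches and return $n$.

## 4 Main results

**Theorem 4.1 (Upper bound).** Let $M\ge3H$ and $K\ge(D\iota)^{c_0}$. Algorithm 1 is an $(M,R)$-algorithm. With probability at least $1-\delta$, it returns a Markov policy $\mu$ with
$$\mathrm{Gap}(\mu)\le C\iota^2\sqrt{\frac{H^3SAB}{K}\Big(1+\frac{HSAB}{RM^2}\Big)}.$$

A second run with the roles exchanged gives a policy for the min-player. The next theorem shows that the term involving $RM^2$ is necessary.

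**Theorem 4.2 (Lower bound).** Let $A=B=2$. For an integer $q\ge2$, put
$$\ell=\lceil\log_2(HS)\rceil,\qquad d=\lceil\log_q(2M)\rceil,\qquad\Lambda=q^2(c_0\ell)^{d+1}.$$
Assume $16dq\ell\le H\le M\le HS/(2\Lambda)$ and $K\ge(HS)^2$. For every $(M,R)$-algorithm there is a game on which, with probability at least $1/4$, its output $\mu$ satisfies
$$\mathrm{Gap}(\mu)\ge\epsilon_0:=\frac1{\Lambda^2}\sqrt{\frac{H^3S}{K}\cdot\frac{HS}{RM^2}}.$$
This holds even if the output is a general policy and each batch length is chosen at the start of that batch.

**Corollary 4.3 (The tradeoff).** Let $A=B=2$, and let $H\to\infty$ with $\log H/\log\log(HS)\to\infty$. Let $M\ge3H$, and let $\epsilon$ be at most a sufficiently small inverse polynomial in $HS$. The optimal number of episodes for an $(M,R)$-algorithm to find an $\epsilon$-approximate Nash Markov policy with probability $15/16$ is
$$\frac{H^3S}{\epsilon^2}\Big(1+\frac{HS}{RM^2}\Big),$$
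up to a factor $(HS)^{o(1)}\,\mathrm{polylog}(1/\epsilon)$.

**Batches against shared bits.** The unconstrained rate $H^3S/\epsilon^2$ is reached when $RM^2$ is about $HS$. Below this threshold, two additional shared bits are worth a doubling of the number of batches. With $M=3H$ and $S\ge H$, independent players need about $H^2S^2/\epsilon^2$ episodes.

**Dependence on $A$ and $B$.** The bounds match for a fixed number of actions. We do not claim that the dependence on $A$ and $B$ is optimal.

**Computational efficiency.** Algorithm 3 searches for violations of (2), and we do not know how to do so in polynomial time. As in Qiao and Wang (2024), the guarantee is statistical.

## 5 Some discussions

### 5.1 Application to regret minimization

**Theorem 5.1.** Let $J=\lceil\log_2\log_2K\rceil+1$.

(a) If $M\ge4H+2J$ and $K\ge(D\iota)^{c_0}$, there is an $(M,R)$-algorithm whose regret is, with probability at least $1-\delta$,
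$$\widetilde O\left(\sqrt{H^3SABK\Big(1+\frac{HSAB}{RM}\Big)}\right).$$

(b) Under the assumptions of Theorem 4.2, every $(M,R)$-algorithm has regret at least $K\epsilon_0$ with probability at least $1/4$ on some game.

Take $A=B=2$ and $M=\Theta(H+\log\log K)$ in the regime of Corollary 4.3, with $M\le\sqrt{HS}$. Up to logarithmic factors, the optimal regret for $R=1$ lies between $H^{1-o(1)}S\sqrt K$ and $H^{3/2}S\sqrt K$. For $R\ge S$ it is at most $\sqrt{H^3SK}$. When $H$ and $M$ are $S^{o(1)}$, the optimal regret is $\sqrt{SK(1+S/R)}$ up to $S^{o(1)}\mathrm{polylog}\,K$. Here the $\sqrt{SK}$ part of the lower bound is the single-agent bound of Domingues et al. (2021).

For larger $M$, parts (a) and (b) can differ by a factor of about $\sqrt M$.

### 5.2 Extension to switching cost

Suppose an algorithm uses at most $M'$ successive deployments but may switch at any data-dependent time. We can simulate each deployment by batches of lengths $1,2,4,\dots$ and discard the unused episodes. This takes at most $M'(1+\log_2K)$ batches and $2K$ episodes. Theorem 4.2 therefore also bounds the switching cost for stochastic policies, with a logarithmic loss.

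## 6 Proof overview

**Upper bound.** The pessimistic value $v_m$ essentially lower bounds the value of $\mu_m$. It falls short of $V^\star$ only by the uncertainty along $(\mu^\star,\nu_m)$. The max-player can reduce that uncertainty alone, by exploring against $\nu_m$. All these pairs share the policy $\mu^\star$, so the total cost of learning one batch late telescopes to the left side of (2). One factor of $M$ comes from spreading the design over many batches. The other comes from averaging over the adaptive rounds.

**Lower bound.** The players debate the outcome of a long computation that reads unknown tables. They announce intermediate bits, and a disagreement sends them to the corresponding subcomputation. Nesting lets a horizon of $H$ support about $M$ sequential lookups, each in a table of size about $HS/M$.

To finish in $M$ rounds, a learner must read a substantial fraction of all $HS$ entries. To reach an entry, the players must repeatedly announce equal bits. For independent policies this limits $\sum_e\sqrt{\Pr(\text{reach }e)}$ to about $\sqrt M$. As a result, $K$ episodes amount to only about $(\epsilon/H)M\sqrt{RK}$ exact reads. Comparing this with $HS$ gives the theorem.

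## 7 Conclusion

For a fixed number of actions, the sample complexity of batched self-play is governed by the ratio $HS/(RM^2)$. Three problems remain open: the exact dependence on $M$ for regret, the dependence on the numbers of actions, and a polynomial-time implementation.

## A Proof of lemmas regarding Crude Exploration

With probability at least $1-\delta$, the following hold at all times. In (E1) and (E2), $N=N(x)\ge1$, and $\mathrm{Var}_x$ is the variance under $P(\cdot|x)$.

- **(E1)** $|\bar P(s'|x)-P(s'|x)|\le\sqrt{2P(s'|x)\iota/N}+\iota/N$.
- **(E2)** $|(\bar P-P)V^\star(x)|\le\sqrt{2\mathrm{Var}_x(V^\star)\iota/N}+H\iota/N$.
- **(E3)** Each count $N(x)$ or $N(x,s')$ is at least half the sum of its conditional visit probabilities over past episodes, minus $\iota$.

The first two follow from Bernstein's inequality and a union bound over $x$, $s'$ and $N\le K$. The third follows from Lemma F.4 of Dann et al. (2017): for adapted Bernoulli variables $X_i$ with conditional means $p_i$,
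$$\Pr\Big[\exists n:\ \sum_{i\le n}X_i<\tfrac12\sum_{i\le n}p_i-\iota\Big]\le e^{-\iota}.$$
Appendices A–C work on this event.

Let $P_\circ=\mathbf 1_{\mathcal K}P$, with visit probabilities $\rho_\circ\le\rho$. Put $z(x)=1-\sum_{s'}P_\circ(s'|x)$ and $\gamma=1/(100HS)$. The lemmas in this section hold from the end of a call to Crude Exploration$(\Pi,T)$, with $T\ge H$, until the next call.

**Lemma A.1.**

(a) $|\widehat P-P_\circ|\le(\gamma/H)P_\circ$ entrywise. Hence $\widehat\rho$, $\widetilde\rho$ and $\rho_\circ$ are within a factor $2$ of each other, from any starting state.

(b) Under any pair in $\Pi\times\Pi_B$, the probability of using a transition outside $\mathcal K$ is
$$\sum_x\rho_\circ(x)z(x)\le\eta:=32HSD^3n_0/T.$$

*Proof.* If $N(x,s')\ge n_0$, then (E1) gives $N(x)P(s'|x)\ge n_0/3$. The relative error is then at most $C\sqrt{\iota/n_0}\le\gamma/H$. Multiplying along trajectories proves (a). The same argument applies to the completed layers during the call.

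Now let $(x,s')\notin\mathcal K$. In the batch for the layer of $x$, both players pick $x$ with probability at least $D^{-2}$. By (E3),
$$\rho_\circ^{\mu_x,\nu_x}(x)P(s'|x)\le8HD^2n_0/T.$$
By (a) and the choice of $(\mu_x,\nu_x)$, every pair in $\Pi\times\Pi_B$ has $\rho_\circ(x)\le4\rho_\circ^{\mu_x,\nu_x}(x)$. Summing over at most $DS$ transitions proves (b). ∎

Call $n$ a *planned count* if $1\le n(x)\le1+\sum_k\widetilde\rho^{\pi_k}(x)$. The sum is over the episodes since the call, and $\pi_k$ is the deployment in episode $k$. If $x$ has a known successor, then $N(x)\ge\max\{n_0,(n(x)-1)/4-\iota\}$, so
$$n(x)\le9N(x).\tag{3}$$
For a planned count $n$ and Markov policies $\mu,\nu$, define
$$u(\mu,\nu)=\sum_x\frac{\widehat\rho^{\mu,\nu}(x)}{n(x)},\qquad\sigma(\mu)=\max_{\nu\in\Pi_B}\sum_x\rho^{\mu,\nu}(x)\,(V_h^\star-V_h^{\mu,\dagger})(s).$$
The *slack* $\sigma(\mu)$ measures the suboptimality of $\mu$ at the states an opponent can lead it to. Note that $\sigma(\mu^\star)=0$. Small slack lets us avoid a factor $\sqrt S$ in policy evaluation.

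**Lemma A.2.** Let $\mu\in\Pi$ have $\sigma(\mu)\le H/S$, and let $\nu^\dagger\in\Pi_B$ be a best response to $\mu$ at every state. Put
$$\mathcal E(\mu,\nu)=C\Big(H\sqrt{\iota\,u(\mu,\nu)}+HS\iota\,u(\mu,\nu)+H\eta\Big).$$
Then $\widehat V^{\mu,\nu}\ge V^{\mu,\dagger}-\mathcal E(\mu,\nu)$ for all $\nu\in\Pi_B$, and $\widehat V^{\mu,\nu^\dagger}\le V^{\mu,\dagger}+\mathcal E(\mu,\nu^\dagger)$.

*Proof.* Let $W_h=V_h^{\mu,\dagger}$ and $f_h=V_h^\star-W_h\in[0,H]$. Telescoping gives
$$\widehat V^{\mu,\nu}-W_1(s_1)=\sum_x\widehat\rho(x)\big[r(x)+PW(x)-W_h(s)\big]+\sum_x\widehat\rho(x)(\widehat P-P)W(x).$$
By the Bellman equation for $W$, the first sum is nonnegative, and it vanishes for $\nu^\dagger$. It remains to bound the second sum in absolute value.

If $x$ has no known successor, then $|(\widehat P-P)W(x)|\le H=Hz(x)$. Otherwise, (E1) gives $|(\widehat P-\bar P)W(x)|\le2Hz(x)+2HS\iota/N$. Apply (E2) to $V^\star$, and (E1) with Cauchy–Schwarz to $f$. This gives
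$$|(\bar P-P)W(x)|\le\sqrt{2\iota\mathrm{Var}_x(V^\star)/N}+\sqrt{2S\iota Pf^2(x)/N}+2HS\iota/N.$$
Using $\mathrm{Var}_x(V^\star)\le2\mathrm{Var}_x(W)+2Pf^2(x)$ and (3), we obtain in both cases
$$|(\widehat P-P)W(x)|\le C\sqrt{\frac{\iota\,(\mathrm{Var}_x(W)+SPf^2(x))}{n(x)}}+\frac{CHS\iota}{n(x)}+2Hz(x).\tag{4}$$

The slack assumption gives $\sum_x\rho(x)SPf^2(x)\le SH\sigma(\mu)\le H^2$. Next let $Y_h=W_h(s_h)$. Under $(\mu,\nu)$ we have $\mathbb E[Y_{h+1}|s_h]\ge\max\{Y_h-1,0\}$. Therefore
$$\mathbb E\,\mathrm{Var}(Y_{h+1}|s_h,a_h,b_h)\le\mathbb E\,\mathrm{Var}(Y_{h+1}|s_h)\le\mathbb EY_{h+1}^2-\mathbb EY_h^2+2H.$$
Summing over $h$ gives $\sum_x\rho(x)\mathrm{Var}_x(W)\le2H^2$.

Finally, multiply (4) by $\widehat\rho(x)$ and sum over $x$. The claim follows from Cauchy–Schwarz, the bounds $\widehat\rho\le2\rho_\circ\le2\rho$, and Lemma A.1(b). ∎

**Lemma A.3.** Suppose $\Pi=\Pi_A$. Let $\beta\ge0$ be a function on cells with
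$$H^2\eta+2\max_{\mu,\nu}\sum_x\rho^{\mu,\nu}(x)\beta(x)\le\frac1{50S}.$$
Let $\widehat\sigma$ be the slack in the game with reward $r-\beta$ and kernel $\widehat P$. Then $\widehat\sigma(\mu^\star)\le H/(4S)$. Moreover, $\widehat\sigma(\mu)\le H/(4S)$ implies $\sigma(\mu)\le H/S$.

*Proof.* Put $\mathrm{err}(x)=H\|\widehat P(\cdot|x)-P(\cdot|x)\|_1+2\beta(x)$. Let $e_h(s)$ be the largest expected sum of $\mathrm{err}$ from $(h,s)$ onward, under $P$ and over all Markov pairs.

We have $\|\widehat P(\cdot|x)-P(\cdot|x)\|_1\le\gamma/H+z(x)$. The expected number of transitions outside $\mathcal K$ is at most $H\eta$. Hence
$$\zeta:=e_1(s_1)\le H\gamma+\frac1{50S}\le\frac1{25S}.$$
Switching to a maximizing pair at step $h$ shows that $\mathbb E\,e_h(s_h)\le\zeta$ under every Markov pair.

For each Markov pair, the values of the two games at $(h,s)$ differ by at most $e_h(s)$. This follows from telescoping for the reward $r$, and from Lemma A.1(a) for $\beta$. The same bound then holds for best-response values and Nash values. Thus $f_h=V_h^\star-V_h^{\mu,\dagger}$ and its counterpart $\widehat f_h\ge0$ in the second game satisfy $|f_h-\widehat f_h|\le2e_h$.

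For $\mu^\star$ we have $f=0$, so $\widehat\sigma(\mu^\star)\le4H\zeta\le H/(4S)$. For any $\mu$ and $\nu$,
$$\sum_x\rho f\le\sum_x\rho_\circ f+H^2\eta\le2\widehat\sigma(\mu)+2H\zeta+H^2\eta.$$
This is at most $H/S$ when $\widehat\sigma(\mu)\le H/(4S)$. ∎

## B Proof of the lemma regarding Independent Design

**Lemma B.1.** If $w\le D$ and $L\tau\le2K$, then Algorithm 3 is well defined and terminates. Its output is a planned count satisfying (2).

*Proof.* A violation means $\sum_iu_i>w\Gamma$. Since $\sum_{i\le w}1/i\le\iota$, a suitable $\kappa$ exists.

Consider the potential $\Phi=\sum_x\log n(x)$. For nonnegative $y_x$ we have $\sum_x\log(1+y_x)\ge\log(1+\sum_xy_x)$. Applying this within each $X_i$, an item of size $p$ raises $\Phi$ by at least
$$\sum_{i\le\kappa}\log\Big(1+\frac{\tau p^2u_i}{R\kappa}\Big)\ge\kappa\log\Big(1+\frac{p^2G}{\kappa^2}\Big)\ge\frac{p^2G}{2\kappa}\ge\frac p2\min\Big\{\frac Gw,\sqrt G\Big\}\ge p\cdot\frac{2D\iota}{LR}.$$
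The second inequality uses $p^2G\le\kappa^2$, and the last uses (1).

We claim that the total size never exceeds $LR/2$. Suppose this holds before an item is added. Afterwards the total is at most $LR/2+1$, so $n\le1+\frac32L\tau\le4K$ and $\Phi\le D\iota$. The display above then shows that the total is in fact at most $LR/2$.

Every size is at least $\min\{1,G^{-1/2}\}$, so the loop ends, and then (2) holds. In a first-fit packing, any two used bins have combined load above one. Thus $LR$ bins suffice.

In each episode of its batch, an item is chosen by both players with probability $p^2/R$. Hence $n$ is a planned count. ∎

## C Proof of the upper bounds

### C.1 Proof of Theorem 4.1

The algorithm uses $H+2L\le M$ batches and at most $K$ episodes. Each $n_m$ is a planned count at the start of round $m$. Write $u_m$ for the corresponding function $u$, and put $\xi=H\sqrt{\iota\Gamma}$, so that $\lambda\Gamma=C_1\xi$.

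We have $1/K\le\Gamma\le\mathrm{poly}/K$ and $\eta\le\mathrm{poly}/K$. The assumption on $K$ therefore gives $S\iota\le\sqrt{\iota/\Gamma}$ and $H\eta\le\xi$. Since $H\sqrt{\iota u}\le\xi+H\sqrt{\iota/\Gamma}\,u$, a large enough $C_1$ yields
$$\mathcal E(\mu,\nu)\le C\xi+\lambda u_m(\mu,\nu).\tag{5}$$

**The values $v_m$ are pessimistic.** Taking all $\nu_i$ equal in (2) gives $\sum_x\widetilde\rho^{\mu,\nu}/n_m\le L\Gamma$ for every Markov pair. For $\beta=\lambda/n_m$, Lemma A.1 then gives
$$\sum_x\rho^{\mu,\nu}\beta\le2\lambda L\Gamma+H\eta\lambda\le\mathrm{poly}/\sqrt K.$$
So Lemma A.3 applies. The policy $\mu_m$ has zero slack in its own game, hence $\sigma(\mu_m)\le H/S$. By the equilibrium property, Lemma A.2 and (5),
$$v_m\le\widehat V^{\mu_m,\nu^\dagger}-\lambda u_m(\mu_m,\nu^\dagger)\le V^{\mu_m,\dagger}+C\xi,\tag{6}$$
$$v_m\ge\widehat V^{\mu^\star,\nu_m}-\lambda u_m(\mu^\star,\nu_m)\ge V^\star-C\xi-2\lambda u_m(\mu^\star,\nu_m).\tag{7}$$

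**Some round has small uncertainty.** Let $y_m=\widetilde\rho^{\mu^\star,\nu_m}$. The set $\{\widetilde\rho^{\mu,\nu_m}:\mu\in\Pi_A\}$ is the occupancy polytope of an MDP, so it is convex. First-order optimality of $\mu'_m$ gives
$$\sum_x\frac{y_m(x)}{n_{m+1}(x)}\le\sum_x\frac{\widetilde\rho^{\mu'_m,\nu_m}(x)}{n_{m+1}(x)}\le\frac1\tau\sum_x\log\frac{n_{m+1}(x)}{n_m(x)}.$$
The right side sums over $m$ to at most $D\iota/\tau\le L\Gamma$. Also, by telescoping and (2),
$$\sum_{m=1}^L\sum_xy_m(x)\Big(\frac1{n_m(x)}-\frac1{n_{m+1}(x)}\Big)\le\sum_x\frac{\max_my_m(x)}{n_1(x)}\le L\Gamma.$$
Here (2) applies to the adaptively chosen $\nu_m$ because it holds for all sequences.

Adding the two bounds, some $m$ has $\sum_xy_m/n_m\le2\Gamma$, and so $u_m(\mu^\star,\nu_m)\le4\Gamma$. By (7), $\max_mv_m\ge V^\star-C\xi$. By (6), the output has gap at most $C\xi$. Either $L\ge M/5$ or $L=D$, and in both cases (1) gives the stated bound. ∎

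### C.2 Proof of Theorem 5.1(a)

We use the elimination schedule of Qiao and Wang (2024), with our design and an initial restriction on slack.

> **Algorithm 4: Regret minimization**
>
> Set $L=\min\{\lfloor M/(2J)\rfloor,D\}$ and $T_j=K^{1-2^{-j}}$.
>
> 1. Run Crude Exploration$(\Pi_A,T_1)$. With $\beta=0$, let $\Pi_1=\{\mu\in\Pi_A:\widehat\sigma(\mu)\le H/(4S)\}$.
> 2. For $j=1,2,\dots$, stopping after $K$ episodes in total:
>    - If $j=2$, run Crude Exploration$(\Pi_2,T_2)$.
>    - Run Independent Design$(\Pi_j,L,\lceil T_j/L\rceil,1)$, and call its parameter $\Gamma_j$.
>    - Let $\epsilon_j$ be the bound $\mathcal E$ of Lemma A.2 with $u=2\Gamma_j$ and the current $\eta$.
>    - Let $\Pi_{j+1}=\{\mu\in\Pi_j:\widehat V^{\mu,\dagger}\ge\sup_{\mu'\in\Pi_j}\widehat V^{\mu',\dagger}-2\epsilon_j\}$.

Since $T_j\ge K/2$ for $j\ge J-1$, there are at most $J$ stages. The number of batches is at most $2H+JL\le M$.

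By Lemma A.3, $\mu^\star\in\Pi_1$ and every member of $\Pi_1$ has slack at most $H/S$. Lemmas B.1 and A.2 give $|\widehat V^{\mu,\dagger}-V^{\mu,\dagger}|\le\epsilon_j$ on $\Pi_j$ after stage $j$. By induction, $\mu^\star$ is never removed, and every member of $\Pi_{j+1}$ has gap at most $4\epsilon_j$.

Step 1 and stage 1 cost at most $3H\sqrt K$. Stage $j\ge2$ has at most $3T_j$ episodes, and in it the max-player uses only mixtures over $\Pi_j$. It therefore costs at most $12T_j\epsilon_{j-1}$.

We have $T_j/\sqrt{T_{j-1}}=\sqrt K$, $T_j/T_{j-1}\le K^{1/4}$ and $K/T_2=K^{1/4}$. The total regret is thus at most
$$CJH\iota^2\sqrt{DK\Big(1+\frac D{LR}\Big)}+\mathrm{poly}\cdot K^{1/4}.$$
The assumption on $K$ absorbs the last term. Either $L\ge M/(4J)$ or $L=D$, which gives the claim. ∎

## D Proof of the lower bounds

Choose the integer $k$ with
$$\frac{HS}{2M\Lambda}<2^k\le\frac{HS}{M\Lambda}.$$
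Then $1\le k\le\ell$. Also $2M\le q^d\le2qM$. All additions of bits below are modulo $2$.

### D.1 The computation

Take a complete ordered tree of depth $d$ in which each internal node has $qk$ children. The children are grouped into $q$ consecutive *passes* of $k$ nodes. Let $\mathrm{pos}(v)\in\{1,\dots,k\}$ be the place of $v$ in its pass. There are $Z=(qk)^d$ leaves.

An *entry* is a pair $e=(t,y)$ consisting of a leaf $t$ and a string $y\in\{0,1\}^k$. There are $Z2^k\le HS$ entries. Each holds an unknown vector $\theta(e)$ of $d+1$ bits, numbered $0,\dots,d$. All these bits are independent and uniform.

For a node $v$ and an input $y\in\{0,1\}^k$, define the output $F_v(y)\in\{0,1\}^{d+1}$ as follows. A leaf outputs $\theta(v,y)$. An internal node of depth $j$ sets a register to $y$ and processes its children $v'$ in order:

1. It evaluates $F_{v'}(y')$, where $y'$ is the current register with coordinate $\mathrm{pos}(v')$ replaced by $0$.
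2. It adds bit $j+1$ of the result to coordinate $\mathrm{pos}(v')$ of the register.

It then outputs the sum of the outputs of its children.

The *true run* is the evaluation of the root on input $0$. It gives each leaf $t$ an input $y_t$, and we call $(t,y_t)$ the *true entry* of $t$. The target $\omega$ is bit $0$ of the root's output. Two properties follow from the definition.

- **(P1)** For fixed tables, each register update is a bijection. Indeed, it adds to one coordinate a function of the other coordinates.
- **(P2)** The output of a node of depth $j$ is the sum of the entries used below it. Which entries are used depends only on its input and on the bits numbered above $j$ in the tables below it.

### D.2 The game

Both action sets are $\{0,1\}$. There are two absorbing states, *good* and *bad*. The good state pays $1$ in each of the last $\lfloor H/2\rfloor$ steps, and all other rewards are zero.

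Put $\Delta=8\epsilon_0/H$. Since $K\ge(HS)^2$, we have $\Delta\le1/4$. A *verdict* $\chi\in\{-1,0,1\}$ moves to the good state with probability $\frac12+\chi\Delta$, and otherwise to the bad state.

Apart from the initial state, the remaining states are tuples $(v,y,i,g)$. Each represents an assertion by the max-player. For an internal node $v$, it asserts that, with current register $y$, bit $i$ of the sum of the children's outputs not yet accounted for equals $g$. For a leaf, it asserts that bit $i$ of $\theta(v,y)$ equals $g$.

In a *question* $(v',y',i')$, the actions $a$ and $b$ are announcements of bit $i'$ of $F_{v'}(y')$. If $a\ne b$, the next state is $(v',y',i',a)$. If $a=b$, the answer is *accepted*. The rules are:

- Step 1 is the question $(\mathrm{root},0,0)$. Acceptance gives verdict $0$.
- At an internal node of depth $j$, each child $v'$ in turn gives rise to two questions, with $y'$ as in D.1. The accepted answer to $(v',y',i)$ is added to $g$. Then the accepted answer to $(v',y',j+1)$ is added to coordinate $\mathrm{pos}(v')$ of $y$.
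- When the last question of a node is accepted, the verdict is $+1$ if $g=0$, and $-1$ otherwise.
- At a leaf, the verdict is $+1$ if the assertion is true, and $-1$ otherwise.

Only the leaf verdicts depend on $\theta$.

**Timing.** Number the leaves $0,\dots,Z-1$ from left to right. Let $[\mathrm{first}(v),\mathrm{last}(v)]$ be the range of leaves below $v$. If $v$ is reached from the root through children numbered $i_1,\dots,i_j\in\{1,\dots,qk\}$, put
$$h(v)=2+2(i_1+\dots+i_j)+\Big\lfloor\frac{H\,\mathrm{first}(v)}{4Z}\Big\rfloor.$$
The two questions about a child $v'$ take place at steps $h(v')-2$ and $h(v')-1$. A leaf $t$ gives its verdict at step $h(t)$. At all other steps the state *waits*: the actions $(0,0)$ preserve it, and any other pair $(a,b)$ gives verdict $b-a$.

This schedule is consistent, because $h$ increases by at least $2$ from a node to its first child and from a child to its next sibling. Every verdict occurs by step $2+2dqk+H/4\le H/2$.

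**Number of states.** A node $v$ can be occupied at step $h$ only if
$$\frac{H\,\mathrm{first}(v)}{4Z}\le h\le\frac{H\,\mathrm{last}(v)}{4Z}+4dqk.$$
Its range of leaves must then meet a fixed interval of length $16dqkZ/H$. The ranges at one depth are disjoint, and $Z\ge H$. So at most $18dqkZ/H$ nodes of each depth qualify. The number of states needed at one step is therefore at most
$$\frac{Cd^3(qk)^{d+1}2^k}{H}\le\frac{2Cd^3q^2\ell^{d+1}M2^k}{H}\le S.$$
State labels can be reused across steps, since transitions may depend on $h$.

**Lemma D.1.** If $\mathrm{Gap}(\mu)<\epsilon_0$, then $\mu$ plays $\omega$ at step 1 with probability greater than $1/2$.

*Proof.* Call a player *truthful* if she answers every question correctly and plays $0$ while waiting. Accepting a correct answer does not change whether the current assertion is true.

If the max-player is truthful, every disagreement leads to a true assertion, so the verdict is never $-1$. If the min-player is truthful, every disagreement leads to a false assertion. In that case the verdict is $0$ when the max-player's first action is $\omega$, and $-1$ otherwise.

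Thus $V^\star$ is the value of verdict $0$. A policy whose first action is wrong with probability at least $1/2$ has gap at least $\frac12\Delta\lfloor H/2\rfloor\ge\epsilon_0$. ∎

### D.3 Independent players read few entries

**Lemma D.2.** Fix a pair of general policies with independent coins. Let $p(e)$ be the probability of reaching a leaf verdict about the entry $e$. Then
$$\sum_e\sqrt{p(e)}\le\Psi:=3(4qk\ell)^{d/2}.$$

*Proof.* Given the history of states and actions, the two private seeds remain independent, because the likelihood of the history factorizes. So the next actions are conditionally independent.

Put $\alpha=1/(2\ell)$ and $\phi=\frac12+\alpha\le1$. At a question, let the action distributions be $(a_0,a_1)$ and $(b_0,b_1)$, and define
$$X=(a_0b_0)^\phi+(a_1b_1)^\phi,\qquad Y=(a_0b_1)^\phi+(a_1b_0)^\phi,\qquad m=\max\{a_0b_0,a_1b_1\}.$$
Cauchy–Schwarz gives $Y\le1$ and $X\le m^\alpha$. By concavity, $X^2\le m^{2\alpha}\le1-2\alpha(1-m)$. Also $Y^2\le2(a_0b_1+a_1b_0)\le2(1-m)$. Hence
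$$X^2+\alpha Y^2\le1.\tag{8}$$

Define the *weight* of a history as the sum, over its continuations up to arrival at a leaf verdict, of their conditional probabilities raised to the power $\phi$. A waiting step has only one surviving action pair, so it cannot increase the weight. The weight on entering a leaf is at most $1$.

Suppose the weight on entering any node of depth $j+1$ is at most $U$. Consider a question at depth $j$, and suppose the weight after acceptance is at most $W$. By (8) and Cauchy–Schwarz, the weight before the question is at most
$$XW+YU\le\sqrt{W^2+U^2/\alpha}.$$
A node has $2qk$ questions, and the weight after its last acceptance is zero. So the weight on entering depth $j$ is at most $U\sqrt{2qk/\alpha}$. Step 1 contributes a factor $Y\le1$. By subadditivity of $x\mapsto x^\phi$,
$$\sum_ep(e)^\phi\le(4qk\ell)^{d/2}.$$

There are at most $2^\ell$ entries. Those with $p(e)\le4^{-\ell}$ contribute at most $1$ to $\sum_e\sqrt{p(e)}$. The others satisfy $\sqrt{p(e)}\le2p(e)^\phi$. ∎

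An *$M$-round reader* is a randomized procedure that, in each of $M$ rounds, chooses a set of entries and then sees their exact values.

**Lemma D.3.** An $(M,R)$-algorithm with $K$ episodes can be simulated exactly by an $M$-round reader whose expected number of reads satisfies
$$Q\le3\Delta\Psi\sqrt{(d+1)MRK}.$$

*Proof.* For a batch of length $T$, first generate all trajectories up to their verdicts. This requires no knowledge of $\theta$. Suppose $N_{e,i}$ of them test bit $i$ of entry $e$.

Their outcomes have one of two joint laws, according to the value of that bit. We have $\mathrm{kl}(\frac12+\Delta,\frac12-\Delta)\le16\Delta^2$. By Pinsker's inequality, the total variation distance $\upsilon$ between the two laws is at most $3\Delta\sqrt{N_{e,i}}$.

The two laws share a common component of mass $1-\upsilon$. With probability $1-\upsilon$, sample from that component. Otherwise, read $e$ and sample from the appropriate remainder. All the decisions to read can be made at once, so the batch takes one round. The rest of each trajectory does not depend on $\theta$.

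Let $p_1,\dots,p_R$ be the reach probabilities of the $R$ deployed pairs. By Cauchy–Schwarz, Jensen's inequality and Lemma D.2, the conditional expected number of reads is at most
$$3\Delta\sum_e\sqrt{(d+1)\frac TR\sum_{j\le R}p_j(e)}\le3\Delta\Psi\sqrt{(d+1)RT}.$$
However the batch lengths are chosen, their square roots sum to at most $\sqrt{MK}$. ∎

### D.4 Few rounds require many reads

**Lemma D.4.** An $M$-round reader with $Q$ expected reads guesses $\omega$ with probability at most
$$\frac12+\frac{dq\,2^{d}\,Q}{2^kM}.$$

*Proof.* The bound is linear in $Q$, so we may fix the reader's coins. Given its view, the unread entries are independent and uniform. Call a node *complete* if the true entries of all leaves below it have been read.

*An incomplete node hides a bit.* Let $v$ have depth $j$. Condition on the view, on all tables to the left of $v$, and on the bits numbered above $j$ in the tables below $v$. By (P2), this fixes the true entries below $v$, and hence whether $v$ is complete. If it is not, bit $j$ of its output is uniform. Applied to the root, this bounds the success probability by
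$$\tfrac12+\Pr[\text{the root is complete after round }M].$$

*An open pass hides later inputs.* Call a pass *open* if none of its $k$ nodes is complete. Fix the view at the start of a round. A pass updates each coordinate of its parent's register exactly once. Applying the previous paragraph to its nodes in order gives, for every $y$,
$$\Pr[\text{the pass is open and the register after it is }y\mid\text{view}]\le2^{-k}.$$

Say that a pass *guards* a leaf $t$ if $t$ lies in the subtree of a node in a later pass of the same parent. Given the view, the tables to the right of the pass are independent of the event in the last display. Once these tables are fixed, (P1) shows that $y_t$ is obtained from the register after the pass by bijections and at most $d$ operations that zero one coordinate. This map is at most $2^d$-to-one. So for a guarding pass and every $y$,
$$\Pr[\text{the pass is open and }y_t=y\mid\text{view}]\le2^{d-k}.$$

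Call a read of $(t,y)$ *lucky* if $y=y_t$ and some pass guarding $t$ is open at the start of that round. The reads of a round are determined by the view, and each leaf has at most $dq$ guarding passes. The expected number of lucky reads is therefore at most $dq2^{d-k}Q$.

*Completion requires $M$ lucky reads.* Suppose the root is complete after round $M$. Select the root. Then, in each pass of each selected internal node, select one node that became complete earliest. This selects $q^d\ge2M$ leaves.

Let $t<t'$ be selected leaves. At their lowest common ancestor, $t$ descends from the selected node of a pass that guards $t'$. Suppose the first read of the true entry of $t'$ is not lucky. Then this pass was not open at the start of that round, so its selected node was already complete. The true entry of $t$ was therefore read in a strictly earlier round.

It follows that the selected leaves whose first reads are not lucky are first read in distinct rounds. There are at most $M$ of them, so at least $M$ reads are lucky. Markov's inequality finishes the proof. ∎

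### D.5 Proof of Theorem 4.2, Theorem 5.1(b) and Corollary 4.3

**Theorem 4.2.** Simulate the algorithm by Lemma D.3, and guess the more likely first action of its output. We have $\Psi\le3(2\ell)^d\sqrt{2qM}$ and $2^{-k}\le2M\Lambda/(HS)$. For large $c_0$,
$$\frac{dq2^dQ}{2^kM}\le C(dq)^{3/2}(4\ell)^d\cdot\frac{\Lambda\Delta M\sqrt{RK}}{HS}\le\frac{\Lambda^2\Delta M\sqrt{RK}}{32HS}=\frac14.$$
By Lemma D.4, the guess is wrong with probability at least $1/4$. By Lemma D.1, a wrong guess implies $\mathrm{Gap}(\mu)\ge\epsilon_0$. This holds on average over $\theta$, and hence for some $\theta$. ∎

**Theorem 5.1(b).** The uniform mixture of $\mu^1,\dots,\mu^K$ has gap at most $\mathrm{Regret}/K$. Apply Theorem 4.2 with this mixture as the output. ∎

**Corollary 4.3.** The upper bound is Theorem 4.1.

For the first term of the lower bound we use the best-policy identification theorem of Domingues et al. (2021). Consider MDPs with two actions, $S=2^j+2\ge6$ states and horizon $H\ge3j$. Their theorem states that identifying an $\epsilon$-optimal Markov policy with probability $15/16$, for $\epsilon\le H/24$, requires $\Omega(H^3S/\epsilon^2)$ episodes in expectation. An MDP is a game in which the min-player has no effect, and rounding $S$ down costs a constant factor. This settles the case $RM^2\ge HS$.

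Otherwise $M\le\sqrt{HS}$. Take $q=\lceil\exp\sqrt{\log H\log\ell}\,\rceil$. Then $q$, $d$ and $\ell$ are all $H^{o(1)}$, and
$$\log\Lambda\le2\log q+\Big(\frac{\log(2M)}{\log q}+2\Big)\log(c_0\ell)=o(\log M).$$
The assumptions of Theorem 4.2 therefore hold for large $H$, after padding $K$ up to $(HS)^2$ if necessary. For the stated range of $\epsilon$, the theorem gives
$$K\ge\frac{H^4S^2}{\Lambda^4RM^2\epsilon^2},$$
which is the second term up to a factor $M^{o(1)}$. ∎
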